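\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Extensive energy implies the infinite-temperature fast scrambling bound for homogeneous local Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

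\begin{document}
\maketitle

\begin{abstract}
We study how fast operators spread under an $n$-qubit $k$-local Hamiltonian with operator norm at most $n$. If the symmetries of the Hamiltonian act transitively on the qubits, we prove that the mean Pauli weight of every operator grows at most exponentially in time, at a rate that depends only on $k$. Hence scrambling takes time $\Omega_k(\log n)$. This proves the infinite-temperature, operator-size form of the fast scrambling conjecture for these Hamiltonians, without assuming that the couplings are summable, sparse or random. With no symmetry, the bound holds after removing a small constant fraction of the qubits. We also show, with a time-dependent $5$-local example, that the symmetry cannot be replaced by a bound on the 2-norm of the terms at each qubit.
\end{abstract}

\section{Introduction}
Escudero Guti\'errez showed that a $k$-local Hamiltonian of bounded operator norm can be tested and learned, in the normalized Frobenius norm, with a number of queries that does not depend on the number of qubits \cite{EG,ADE}. The learning result rests on a static consequence of these two hypotheses, the non-commutative Bohnenblust--Hille inequality \cite{HCP,VZ}. About the dynamics it only uses a Taylor expansion, which is valid up to times of order $1/\norm{H}_\infty$. To reach longer times one usually assumes that the absolute values of the coefficients at each qubit have a bounded sum \cite{BLMT,LTW}. In this work we ask what locality and the operator norm imply about the dynamics without that assumption.

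We write an $n$-qubit operator as $A=\sum_x a_x\sigma_x$, where $x\in\{0,1,2,3\}^n$ and $\sigma_x$ is the corresponding Pauli string. The weight $|x|$ is the number of nonzero entries of $x$, and $A$ is $k$-local if $a_x=0$ whenever $|x|>k$. The 2-norm and the \emph{size} of $A$ are given by
\[
\norm{A}_2^2=\sum_x|a_x|^2,\qquad \size(A)=\sum_x|x|\,|a_x|^2 .
\]
A Hamiltonian $H=\sum_xh_x\sigma_x$ evolves an operator $O$ to $O(t)=e^{-iHt}Oe^{iHt}$. If $H$ depends on time, $O(t)$ solves $O'(t)=-i[H(t),O(t)]$. The size measures scrambling at infinite temperature \cite{RSS,CLY}, because the average of $\norm{[O(t),P]}_2^2$ over the $3n$ single-qubit Pauli operators $P$ equals $\frac{8}{3n}\size(O(t))$. A single-qubit Pauli operator is said to be scrambled once its size is of order $n$. The fast scrambling conjecture of Sekino and Susskind \cite{SS,LSH} predicts that few-body interactions with extensive energy need time $\Omega(\log n)$ to scramble. In terms of size, it leads to the following question.

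\begin{problem}[Fast scrambling]\label{prob:fast}
Let $H$ be a $k$-local $n$-qubit Hamiltonian with $\norm{H}_\infty\leq n$. When is $\size(O(t))\leq e^{\lambda t}\size(O)$ for all $O$ and $t\geq0$, with $\lambda$ independent of $n$?
\end{problem}

Some condition is needed, as star-shaped interactions show \cite{Star}. For $H=Z_1\sum_{i>1}Z_i$, the operator $X_1(t)$ has size $1+(n-1)\sin^2(2t)$. We exclude such examples by asking that no qubit be special. A \emph{symmetry} of $H$ is a unitary $W$ with $WHW^\dagger=H$ that is a permutation of the qubits followed by single-qubit unitaries. We call $H$ \emph{homogeneous} if any qubit can be sent to any other by a symmetry. For instance, every Hamiltonian invariant under the cyclic shift is homogeneous, whatever the range and the signs of its couplings. For $V\subseteq[n]$, we write $H_V$ for the sum of the terms $h_x\sigma_x$ supported inside $V$.

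\begin{theorem}[Fast scrambling bound]\label{theo:scrambling}
For every $k$ there is a constant $\lambda_k$ such that the following holds for every $k$-local $n$-qubit Hamiltonian $H$ with $\norm{H}_\infty\leq n$.
\begin{enumerate}
\item[(i)] If $H$ is homogeneous, then $\size(O(t))\leq e^{\lambda_kt}\size(O)$ for every operator $O$ and $t\geq0$. The same is true for a piecewise continuous $H(t)$ that satisfies these hypotheses at each time.
\item[(ii)] If $H$ is homogeneous and time-independent, and $O$ is a single-qubit Pauli operator, then the $m$-fold commutator $[H,\dots[H,O]\dots]$ has 2-norm at most $\lambda_k^m\,m!$, and the Lanczos coefficients of $O$ satisfy $b_m\leq\lambda_km$.
\item[(iii)] If $H$ is time-independent but not necessarily homogeneous, then for every $\eps\in(0,1)$ there is a set $V$ of at least $(1-\eps)n$ qubits such that the evolution under $H_V$ satisfies $\size(O(t))\leq e^{\lambda_kt/\eps}\size(O)$ for every $O$ and $t\geq0$.
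\end{enumerate}
\end{theorem}

By (i), scrambling takes time at least $(\ln n-O(1))/\lambda_k$. A time-dependent example shows that the order $\log n$ is optimal (Remark~\ref{rem:doubling}). In the distance of \cite{EG}, (i) says that an evolved single-qubit Pauli operator is $\eps$-close to $(e^{\lambda_kt}/\eps^2)$-local, for every $n$. By (ii), its Taylor series converges geometrically in the 2-norm, uniformly in $n$, up to times of order $n/\norm{H}_\infty$. Part (ii) is also the linear upper bound in the operator growth hypothesis of Parker et al.\ \cite{PCA}.

To see how weak the hypotheses are, let $n\equiv1\pmod 4$ be prime and let $J_{ij}$ be $n^{-1/2}$ times the Legendre symbol of $i-j$. This matrix has spectral norm $1$ and zero diagonal. Set
\[
H=\sum_iX_iF_i^2,\qquad F_i=\sum_jJ_{ij}Z_j .
\]
Then $H$ is $3$-local and homogeneous, and $\pm H\leq\sum_iF_i^2\leq n\Id$. However, the single term $X_iF_i^2$ has norm about $n$. Thus, the standard Lieb--Robinson argument allows a growth rate of order $n$, while Theorem~\ref{theo:scrambling} gives a constant rate.

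Lashkari, Stanford, Hastings, Osborne and Hayden \cite{LSH} obtained logarithmic lower bounds when the norms of the terms at each qubit have a bounded sum, and Bentsen, Gu and Lucas \cite{BGL} treated sparse interaction graphs. Beyond summable couplings, there are bounds for random Hamiltonians \cite{CL,Chen}, for the SYK model \cite{Lucas} and for a particular matrix model \cite{LO}. Yin and Lucas \cite{YL} bounded the growth for two-body all-to-all interactions in terms of the largest coupling. We refer to \cite{CLY} for a survey. We are not aware of an earlier bound for general $k$-local Hamiltonians in which the only quantitative hypothesis is that the energy is extensive.

Theorem~\ref{theo:scrambling} follows from our second result, which holds for every $k$-local Hamiltonian and plays for the dynamics the role that the Bohnenblust--Hille inequality plays in \cite{EG}. Let $\ip{A}{B}=2^{-n}\Tr[A^\dagger B]$, and let $\kappa(H)$ be the least $\kappa$ such that
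\begin{equation}\label{eq:kappa}
|\ip{A}{[H,A]}|\leq\kappa\cdot\size(A)\qquad\text{for all operators }A.
\end{equation}
One can think of $\kappa(H)$ as the largest energy that an operator can transfer per unit of size.

\begin{theorem}[Weights for the qubits]\label{theo:weights}
For every $k$ there is a constant $C_k$ such that, for every $k$-local $n$-qubit Hamiltonian $H$, there are $d_1,\dots,d_n\geq0$ with
\[
\sum_id_i\leq C_k\norm{H}_\infty\qquad\text{and}\qquad\kappa(H_V)\leq\max_{i\in V}d_i\quad\text{for every nonempty }V\subseteq[n].
\]
Moreover, $d_i=d_j$ whenever a symmetry of $H$ sends $i$ to $j$.
\end{theorem}

For homogeneous $H$ this gives $\kappa(H)\leq C_k\norm{H}_\infty/n$. This is tight up to $C_k$ whenever $H$ is traceless, as one sees by taking $A=|\psi\rangle\langle\phi|$ with $\psi$ and $\phi$ eigenvectors for the two extreme eigenvalues.

The idea of the proof is that if a small excitation carried too much energy, then many copies of it would carry more than $\norm{H}_\infty$. The difficulty is that an excitation can be entangled and spread over all the qubits, so its copies overlap. We first use a measurement and the logarithmic Sobolev inequality to reduce \eqref{eq:kappa} to a moment bound for a polynomial in random signs. We then show that these moments are controlled by deterministic objects, which we call probes. Finally, we show that many probes can be superposed into one product state.

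Since \cite{EG} measures Hamiltonians in the 2-norm, one may hope that homogeneity can be replaced by a bound on the 2-norm of the terms at each qubit, which also excludes stars. Our third result says that this fails for time-dependent Hamiltonians.

\begin{theorem}[The 2-norm is not enough]\label{theo:frobenius}
There is a constant $t_0$ such that, for infinitely many $n$, there is a piecewise constant $5$-local $n$-qubit Hamiltonian $H(t)$ with
\[
\norm{H(t)}_\infty\leq n\qquad\text{and}\qquad\sum_{x:\,x_i\neq0}h_x(t)^2\leq1\qquad\text{for all }i\text{ and }t,
\]
under which at least half of the squared 2-norm of $X_1(t_0)$ lies on strings of weight at least $n^{1/8}$.
\end{theorem}

Our results concern qubits at infinite temperature. We do not treat fermions, or the dependence on temperature predicted in \cite{SS}. The constants that our proof gives grow faster than exponentially in $k$, and we do not know their true order.

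\section{Preliminaries}
We regard the $n$-qubit operators as a Hilbert space with the inner product $\ip{\cdot}{\cdot}$. It is a tensor product of $n$ four-dimensional spaces, and the Pauli strings are an orthonormal basis. Let $N_i$ be the projection onto the strings with $x_i\neq0$, and let $N=\sum_iN_i$, so that $\size(A)=\ip{A}{NA}$. The map $\cL(A)=[H,A]$ is self-adjoint and vanishes on the identity. Note that $\kappa(H+H')\leq\kappa(H)+\kappa(H')$.

For a real vector or array $M$, we write $|M|$ for its Euclidean norm. For a random variable $Z$, we write $\norm{Z}_{L_w}=(\E|Z|^w)^{1/w}$. The notation $O_k(\cdot)$ hides a constant that depends only on $k$. We will use three standard facts; see \cite{OD} for the inequalities of Bonami and Gross.

\begin{fact}[Markov and Bernstein]\label{fact:markov}
A polynomial $f$ of degree at most $D$ satisfies $|f'(0)|\leq2D^2\max_{[0,1]}|f|$. A trigonometric polynomial $f$ of degree at most $D$ satisfies $|f'(0)|\leq D\max_\R|f|$.
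\end{fact}

\begin{fact}\label{fact:lift}
Let $\mathcal M$ be a set of multilinear monomials of degree at most $D$ in independent uniform signs, and let $c\in\R^{\mathcal M}$. There is a real function $u$ of the signs, bounded by $3^D|c|$, such that $\E[u\chi]=c_\chi$ for all $\chi\in\mathcal M$.
\end{fact}

Indeed, the inequalities of Bonami and H\"older give $\norm{f}_{L_2}\leq3^D\norm{f}_{L_1}$ on the span of $\mathcal M$. Hence the functional $\chi\mapsto c_\chi$ has norm at most $3^D|c|$ on this subspace of $L_1$, and the Hahn--Banach theorem provides $u$.

\begin{fact}\label{fact:entropy}
Let $p$ be a probability distribution on $\{\pm1\}^m$ and let $\KL(p)$ be its relative entropy with respect to the uniform distribution. Let $y^{\oplus i}$ be $y$ with its $i$th sign flipped. Then
\[
\KL(p)\leq\frac12\sum_i\sum_y\Big(\sqrt{p(y)}-\sqrt{p(y^{\oplus i})}\Big)^2
\]
(Gross's inequality), and $\E_p[F]\leq\KL(p)+\ln\E_{\mathrm{unif}}[e^F]$ for every real function $F$.
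\end{fact}

\section{Bounding operator growth}
In this section we deduce Theorem~\ref{theo:scrambling} from Theorem~\ref{theo:weights}. It is known that a bound on $\cL$ that is linear in the size limits operator growth \cite{Lucas,PCA}. We use this principle in the following form.

\begin{claim}\label{claim:growth}
Let $H$ be $k$-local and $\kappa=\kappa(H)$. Then $|\frac{d}{dt}\size(O(t))|\leq(k-1)\kappa\size(O(t))$. Moreover, if $A$ is $w$-local, then $\cL(A)$ is $(w+k-1)$-local and $\norm{\cL(A)}_2\leq\kappa(w+k-1)\norm{A}_2$.
\end{claim}

\begin{proof}
Both $N$ and $\cL$ vanish on the identity, so we may work on the space of traceless operators, where $N$ is invertible. There $B=N^{-1/2}\cL N^{-1/2}$ is self-adjoint, and \eqref{eq:kappa} says that it has norm at most $\kappa$. If two Pauli strings do not commute, there is a qubit on which both of them and their product act non-trivially. Therefore $\cL$ changes weights by at most $k-1$. Together with $\cL=N^{1/2}BN^{1/2}$, this gives the second assertion.

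It also follows that $e^{i\theta N}Be^{-i\theta N}$ is a trigonometric polynomial in $\theta$ of degree at most $k-1$, bounded in norm by $\kappa$. By Fact~\ref{fact:markov}, applied to its matrix elements between unit vectors, $[N,B]$ has norm at most $(k-1)\kappa$. Hence
\[
\Big|\frac{d}{dt}\size(O(t))\Big|=\big|\ip{N^{1/2}O(t)}{[N,B]N^{1/2}O(t)}\big|\leq(k-1)\kappa\size(O(t)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:scrambling}]
Let $\lambda_k=kC_k$. If $H$ is homogeneous, the weights of Theorem~\ref{theo:weights} are all equal, so $\kappa(H)\leq C_k$. Integrating the first bound of Claim~\ref{claim:growth}, which holds at each time separately, gives (i).

For (ii), the operator $\cL^m(O)$ is $(1+m(k-1))$-local, and $1+m(k-1)\leq km$ for $m\geq1$. Thus $\norm{\cL^m(O)}_2\leq\lambda_km\norm{\cL^{m-1}(O)}_2$. The Lanczos coefficients are $b_m=\ip{O_m}{\cL(O_{m-1})}$, where $O_0,O_1,\dots$ is the Gram--Schmidt orthonormalization of $O,\cL(O),\dots$. As $O_{m-1}$ is $(1+(m-1)(k-1))$-local, the same estimate gives $b_m\leq\lambda_km$.

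For (iii), take $V=\{i:d_i\leq C_k/\eps\}$. At most $\eps n$ qubits lie outside $V$, and $\kappa(H_V)\leq C_k/\eps$. We conclude as in (i).
\end{proof}

\begin{remark}[The doubling protocol]\label{rem:doubling}
Label $2^a$ qubits by $v\in\{0,1\}^a$, and let $K_j=\sum_{v:\,v_j=0}Z_vX_{v+e_j}$. Evolve with $K_1,\dots,K_a$, for time $\pi/4$ each, starting from $X$ or $Y$ on qubit $0$. For anticommuting Pauli strings one has $e^{-i\pi Q/4}Pe^{i\pi Q/4}=iPQ$. So after $j$ steps the operator is, up to a sign, a Pauli string with a letter $X$ or $Y$ on each $v$ with $v_{j+1}=\dots=v_a=0$, and the identity elsewhere. It reaches size $2^a$ at time $\pi a/4$. Each $K_j$ is $2$-local, has norm $2^{a-1}$, and is homogeneous, because we may permute the pairs or swap a pair and apply Hadamard gates to it. Hence exponential growth does occur under the hypotheses of Theorem~\ref{theo:scrambling}(i).
\end{remark}

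\section{Assigning weights to the qubits}
In this section we prove Theorem~\ref{theo:weights}. We need some notation. Let $\cI=[n]\times\{1,2,3\}$ index the single-qubit Pauli operators $\sigma_e$. For $u\in\R^{\cI}$, let $u_i\in\R^3$ be the part of $u$ at qubit $i$. We fix $r\geq1$, set $q=r-1$, and consider real $r$-linear forms $T$ on $\R^{\cI}$, with slots numbered $0,\dots,q$. We use the norm
\[
\norm{T}=\max\{T(u^0,\dots,u^q):\ |u^b_i|\leq1\text{ for all }b\text{ and }i\}.
\]

A \emph{pattern} on a set of slots is a partition of it into nonempty blocks $B_1,\dots,B_g$, together with one distinguished slot in each block, its \emph{root}. The empty set has one pattern, with $g=0$. To a block $B$ we attach arrays $M\in\R^{\cI^B}$. We write $M[i]$ for the subarray in which the index in the root slot belongs to qubit $i$. A \emph{probe} $\pi=(s,M_1,\dots,M_g)$ consists of a pattern on $\{1,\dots,q\}$, a vector $s\in\R^{\cI}$ for slot $0$, and arrays $M_a\in\R^{\cI^{B_a}}$, such that
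\[
|s_i|\leq1\quad\text{and}\quad|M_a[i]|\leq1\qquad\text{for all }i\text{ and }a.
\]
Its \emph{value} $T(\pi)=T(s,M_1,\dots,M_g)$ is the full contraction of $T$ with $s\otimes M_1\otimes\dots\otimes M_g$. Its \emph{mass} at qubit $i$ is
\[
\mu_i(\pi)=|s_i|+\sum_a|M_a[i]|^2\in[0,r].
\]

The first claim produces the weights. Its first step is in the spirit of Blei's multilinear Grothendieck inequality \cite{Blei}. Its second step adapts the composition with a Chebyshev-type polynomial that is used to bound the fractional block sensitivity of bounded polynomials. That method is due to Agarwal and Ben-David, building on \cite{ABK}; see \cite[Section~6]{Tur} for an account.

\begin{claim}\label{claim:probes}
For every $r$-linear form $T$ there are $d_1,\dots,d_n\geq0$ such that $\sum_id_i=O_r(\norm{T})$ and $|T(\pi)|\leq\sum_id_i\mu_i(\pi)$ for all probes $\pi$.
\end{claim}

\begin{proof}
\textbf{First step: probes that barely overlap.} Let $\pi^c=(s^c,M^c_1,\dots,M^c_g)$, for $c\in[m]$, be probes with a common pattern. Assume that
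\begin{equation}\label{eq:load}
\sum_c|s^c_i|\leq1\quad\text{and}\quad\sum_c|M^c_a[i]|^2\leq1\qquad\text{for all }i\text{ and }a.
\end{equation}
We show that $|\sum_cT(\pi^c)|=O_r(\norm{T})$.

Take independent uniform sign vectors $\xi^a\in\{\pm1\}^m$, one for each block, and $u^b\in\{\pm1\}^{\cI}$, one for each slot $b\geq1$ that is not a root. Let $\rho$ be the root of $B_a$ and fix $e_\rho\in\cI$. As $c$ and the indices $(e_b)_{b\in B_a\setminus\{\rho\}}$ vary, the monomials $\xi^a_c\prod_{b\in B_a\setminus\{\rho\}}u^b_{e_b}$ are distinct and have degree $|B_a|$. By \eqref{eq:load}, the corresponding entries of the arrays $M^c_a$ form a vector of norm at most $1$. So Fact~\ref{fact:lift} gives a function $u^\rho_{e_\rho}$ of the signs of this block, bounded by $3^{|B_a|}$, such that
\begin{equation}\label{eq:correlation}
\E\Big[\xi^a_c\prod_{b\in B_a}u^b_{e_b}\Big]=M^c_a\big((e_b)_{b\in B_a}\big)
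\end{equation}
for all $c$ and all indices. Different blocks are independent, and hence
\begin{equation}\label{eq:superposition}
\sum_cT(\pi^c)=\E\,T\Big(\sum_c\xi^1_c\cdots\xi^g_c\,s^c,\ u^1,\dots,u^q\Big).
\end{equation}
At every qubit, the first argument has norm at most $1$ and the others have norm $O_r(1)$. This proves the bound.

\textbf{Second step: arbitrary overlaps.} Now let $\pi^1,\dots,\pi^m$ be any probes, and let $\ell\geq1$ be such that $\sum_c\mu_i(\pi^c)\leq\ell$ for all $i$. We show that
\begin{equation}\label{eq:fractional}
\sum_cT(\pi^c)\leq K\ell,\qquad\text{where }K=O_r(\norm{T}).
\end{equation}
There are $O_r(1)$ patterns, so we may assume that the probes share one. Let $D=\lceil\sqrt\ell\rceil$. Define a polynomial $\chi$ of degree $D-1$ by
\[
\chi(4rD^2\sin^2\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2 .
\]
For $v\in[0,4rD^2]$ we have $0\leq\chi(v)\leq1$ and $v\chi(v)\leq4r$. For $v\in[0,r]$ we can take $0\leq D\theta\leq\pi/4$, and so $\chi(v)\geq1/2$.

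For $z\in\{0,1\}^m$, let $v_i(z)=\sum_cz_c\mu_i(\pi^c)\in[0,\ell]$. Let $\pi^c(z)$ be obtained from $\pi^c$ by multiplying $s^c_i$ and every $M^c_a[i]$ by $\chi(v_i(z))/\chi(\mu_i(\pi^c))$, for each $i$. Consider
\[
F(z)=\sum_cz_c\,T(\pi^c(z)).
\]
This is a polynomial in $z$ of degree at most $1+r(D-1)\leq rD$. It vanishes at $0$, and it equals $T(\pi^c)$ at the $c$th unit vector. For the family $\{\pi^c(z):z_c=1\}$, the two sums in \eqref{eq:load} are at most $2v_i\chi(v_i)\leq8r$ and $4v_i\chi(v_i)^2\leq16r$, respectively. After rescaling, the first step gives $|F(z)|=O_r(\norm{T})$ for every $z\in\{0,1\}^m$.

Let $f(p)$ be the expectation of $F(z)$ when the $z_c$ are independent and equal to $1$ with probability $p$. Then $f$ is a polynomial of degree at most $rD$, it is $O_r(\norm{T})$ on $[0,1]$, and $f'(0)=\sum_cT(\pi^c)$. As $D^2\leq4\ell$, Fact~\ref{fact:markov} gives \eqref{eq:fractional}.

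\textbf{Third step: duality.} For $\nu\in[0,\infty)^n$, let $\Phi(\nu)$ be the supremum of $\sum_c\alpha_cT(\pi^c)$ over all finite families of probes and numbers $\alpha_c\geq0$ such that $\sum_c\alpha_c\mu_i(\pi^c)\leq\nu_i$ for all $i$. Applying \eqref{eq:fractional} to families with many repeated probes gives $\Phi(\nu)\leq K\max_i\nu_i$, first for rational $\alpha_c$ and then for all $\alpha_c$ by continuity. The function $\Phi$ is nonnegative, concave and positively homogeneous. Let $d$ be a supergradient of $\Phi$ at $(1,\dots,1)$. By homogeneity, $\sum_id_i=\Phi(1,\dots,1)\leq K$, and $\Phi(\nu)\leq\sum_id_i\nu_i$ for all $\nu$. In particular $d_i\geq0$ and $T(\pi)\leq\sum_id_i\mu_i(\pi)$. Changing the sign of $s$ gives the same bound for $-T(\pi)$.
\end{proof}

The second claim says that probes control the moments of multilinear polynomials in random signs. Estimates of this form were proved by Lata{\l}a for Gaussian variables \cite{Lat}, and by Adamczak and Lata{\l}a, in degree at most three, for a class of variables that includes signs \cite{AL}. We need all degrees, so we include a proof. It adapts the Gaussian smoothing argument with which Aden-Ali reproved Lata{\l}a's theorem \cite{Aden}.

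\begin{claim}\label{claim:moments}
Let $P$ be a $q$-linear form on $\R^{\cI}$, let $y^1,\dots,y^q\in\{\pm1\}^{\cI}$ be independent and uniform, and let $w\geq1$ be an integer. Call an array $M$ \emph{admissible} if $|M|^2\leq w$ and $|M[i]|\leq1$ for all $i$. Then
\[
\norm{P(y^1,\dots,y^q)}_{L_w}\leq O_q(1)\cdot\max|P(M_1,\dots,M_g)|,
\]
where the maximum is over all patterns on $\{1,\dots,q\}$ and all admissible arrays.
\end{claim}

\begin{proof}
\textbf{Removing one random vector.} Let $A$ be a multilinear form on $\R^{\cI}\times\R^{J_1}\times\dots\times\R^{J_g}$. Let $t=(t_1,\dots,t_g)$ range over a product of compact sets on which $|t_a|^2\leq w$. For $E\subseteq[g]$, let $A^{E,t}$ be the array obtained by contracting $A$ with the vectors $t_a$ for $a\notin E$. It is indexed by $\cI\times\prod_{a\in E}J_a$, and we take the first factor as its root. Let $\Lambda$ be the largest inner product of some $A^{E,t}$ with an admissible array. We show that, for uniform $y\in\{\pm1\}^{\cI}$,
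\begin{equation}\label{eq:onestep}
\norm{\max_t|A(y,t)|}_{L_w}\leq(2^{g+1}+g+2)\Lambda .
\end{equation}
If $\Lambda=0$, the choice $E=\emptyset$ shows that the left-hand side vanishes. Otherwise we rescale $A$ so that $\Lambda=w$.

Let $G=(G_1,\dots,G_g)$ be a standard Gaussian vector. For $z=(z_1,\dots,z_g)$, write $A(y,z)=\sum_ey_eA_e(z)$, and define
\[
\Psi(z)=\sum_{e\in\cI}\ln\cosh A_e(z),\qquad W(y)=\E_G\exp\big(A(y,G)-\Psi(G)\big).
\]
Then $\E_yW(y)=1$. We shift the Gaussian by $t$, which multiplies its density by $\exp(-t\cdot G-|t|^2/2)$, and apply Jensen's inequality. Since $\E_GA(y,t+G)=A(y,t)$ by multilinearity, we get
\begin{equation}\label{eq:jensen}
A(y,t)\leq\ln W(y)+\E_G\Psi(t+G)+gw/2\qquad\text{for all }y\text{ and }t.
\end{equation}

Next we bound the middle term. Let $\psi(\beta)=\min\{\beta,\beta^2\}$ and
\[
\beta_i^2=\sum_{j=1}^3\E_GA_{(i,j)}(t+G)^2=\sum_{E\subseteq[g]}\big|A^{E,t}[i]\big|^2 .
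\]
We have $\ln\cosh\beta\leq\min\{|\beta|,\beta^2\}$. Also, $v\mapsto\psi(\sqrt v)$ is concave and vanishes at $0$, so it is subadditive. Therefore
\[
\E_G\Psi(t+G)\leq2\sum_i\psi(\beta_i)\leq2\sum_{E\subseteq[g]}S_E,\qquad\text{where }S_E=\sum_i\psi\big(|A^{E,t}[i]|\big).
\]
Suppose that $S_E>w$ for some $E$. Let $M[i]$ be the nonnegative multiple of $A^{E,t}[i]$ with norm $\sqrt{w/S_E}\cdot\min\{1,|A^{E,t}[i]|\}$. Then $M$ is admissible, and its inner product with $A^{E,t}$ is $\sqrt{wS_E}>\Lambda$, a contradiction. Hence $\E_G\Psi(t+G)\leq2^{g+1}w$.

Applying \eqref{eq:jensen} to $y$ and to $-y$, we obtain
\[
\max_t|A(y,t)|\leq(\ln W(y))_++(\ln W(-y))_++(2^{g+1}+g)w .
\]
Since $\Pr[\ln W(y)>v]\leq e^{-v}$, each of the first two terms has $L_w$ norm at most $(w!)^{1/w}\leq w$. This proves \eqref{eq:onestep}.

\textbf{Iteration.} For $0\leq j\leq q$, let $Q_j$ be the maximum of $|P(M_1,\dots,M_g,y^{j+1},\dots,y^q)|$ over all patterns on $\{1,\dots,j\}$ and all admissible arrays. For $j<q$, fix one such pattern and the vectors $y^{j+2},\dots,y^q$. Apply \eqref{eq:onestep} with $y=y^{j+1}$ and $t_a=M_a$. Merging the blocks indexed by $E$ with slot $j+1$, and making this slot the root, gives a pattern on $\{1,\dots,j+1\}$. Hence $\Lambda\leq Q_{j+1}$. Summing over the patterns and taking the $L_w$ norm in the remaining vectors gives $\norm{Q_j}_{L_w}\leq O_q(1)\norm{Q_{j+1}}_{L_w}$. The claim follows, because $Q_0=|P(y^1,\dots,y^q)|$ and $Q_q$ is the maximum in the statement.
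\end{proof}

The third claim returns to operators. We say that $T$ is \emph{proper} if it is symmetric and $T_{e_0\dots e_q}=0$ whenever two of the indices belong to the same qubit. For such a form we write $T(\sigma)=\sum T_{e_0\dots e_q}\sigma_{e_0}\cdots\sigma_{e_q}$.

\begin{claim}\label{claim:commutator}
Let $T$ be proper, and suppose that $|T(\pi)|\leq\delta\sum_i\mu_i(\pi)$ for all probes $\pi$. Then $\kappa(T(\sigma))=O_r(\delta)$.
\end{claim}

\begin{proof}
We may assume that $\delta>0$.

\textbf{An exponential moment.} Let $s\in\{0,\pm1\}^{\cI}$ have exactly $\ell$ nonzero entries, all on different qubits. Let $P_s=T(s,y^1,\dots,y^q)$, with $y^1,\dots,y^q$ as in Claim~\ref{claim:moments}. If $\ell\geq1$ and $w\geq\ell$, then $s$ and any admissible arrays form a probe of total mass at most $rw$. So Claim~\ref{claim:moments} gives a positive $K=O_r(\delta)$ such that $\norm{P_s}_{L_j}\leq K\max\{j,\ell\}$ for all integers $j\geq1$. With $\theta=1/(2eK)$, we get
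\[
\E e^{\theta|P_s|}\leq\sum_{j\geq1}\frac{(\theta Kj)^j}{j!}+\sum_{j\geq0}\frac{(\theta K\ell)^j}{j!}\leq1+e^{\ell/(2e)}\leq e^\ell .
\]
If $\ell=0$, then $P_s=0$. In both cases,
\begin{equation}\label{eq:mgf}
\ln\E e^{\pm\theta P_s}\leq\ell .
\end{equation}

\textbf{Reduction to commuting observables.} Let $L_e$ and $R_e$ be left and right multiplication by $\sigma_e$, and let $\Delta_e=(L_e-R_e)/2$. These are self-adjoint maps on the space of operators, and maps that belong to different qubits commute. The maps $L_e$ and $R_e$ have eigenvalues $\pm1$. The map $\Delta_e$ has eigenvalues $0,\pm1$, and $\Delta_e^2\leq N_i$ if $e$ belongs to qubit $i$. As $T$ is proper, we can evaluate it on these families of maps without regard to their order. A telescoping sum gives
\[
[T(\sigma),\,\cdot\,]=T(L,\dots,L)-T(R,\dots,R)=2\sum_{j=0}^qT(\Delta,\underbrace{L,\dots,L}_{j},\underbrace{R,\dots,R}_{q-j}).
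\]
Fix one summand $T(\Delta,Y^1,\dots,Y^q)$, where each $Y^b$ is $L$ or $R$. Give every qubit an independent uniform colour in $\{0,\dots,q\}\times\{1,2,3\}$. Let $\cI_b$ be the set of pairs $(i,j)$ such that qubit $i$ has colour $(b,j)$. Then the summand equals $(3r)^r$ times the average over colourings of
\[
\Gamma=\sum_{e_0\in\cI_0,\dots,e_q\in\cI_q}T_{e_0\dots e_q}\,\Delta_{e_0}Y^1_{e_1}\cdots Y^q_{e_q}.
\]
It is thus enough to show that $|\ip{A}{\Gamma A}|\leq3\size(A)/\theta$ for every colouring and every $A$ with $\norm{A}_2=1$.

\textbf{The entropy of the measurement.} A colouring selects one map at each qubit, namely $\Delta_e$ for $e\in\cI_0$ and $Y^b_e$ for $e\in\cI_b$. These maps commute. Let $\Pi_{s,y}$ be their joint spectral projections, where $s\in\{0,\pm1\}^{\cI_0}$ and $y\in\{\pm1\}^{\cI_1\cup\dots\cup\cI_q}$. Draw $(s,y)$ with probability $p(s,y)=\norm{\Pi_{s,y}A}_2^2$. Then
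\[
\ip{A}{\Gamma A}=\E_pF_s(y),\qquad\text{where }F_s(y)=T(s,y|_{\cI_1},\dots,y|_{\cI_q})
\]
and vectors are extended by zero. The number $\ell(s)$ of nonzero entries of $s$ satisfies
\begin{equation}\label{eq:count}
\E_p\ell(s)=\sum_{e\in\cI_0}\ip{A}{\Delta_e^2A}\leq\size(A).
\end{equation}

Let $e\in\cI_1\cup\dots\cup\cI_q$ belong to qubit $i$. Let $U_e$ be conjugation by a Pauli operator on qubit $i$ that anticommutes with $\sigma_e$. This unitary map anticommutes with $L_e$ and $R_e$, and it commutes with the maps at all other qubits. Hence $\sqrt{p(s,y^{\oplus e})}=\norm{\Pi_{s,y}U_eA}_2$. By the triangle inequality,
\[
\sum_{s,y}\Big(\sqrt{p(s,y)}-\sqrt{p(s,y^{\oplus e})}\Big)^2\leq\norm{A-U_eA}_2^2\leq4\ip{A}{N_iA}.
\]
Let $p_s$ be the conditional distribution of $y$ given $s$. Applying Gross's inequality to each $p_s$ and averaging, we get
\begin{equation}\label{eq:kl}
\E_p\KL(p_s)\leq2\size(A).
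\end{equation}
For uniform $y$, the variable $F_s(y)$ is a conditional expectation of $P_s$. So it also satisfies \eqref{eq:mgf}, by Jensen's inequality. The second part of Fact~\ref{fact:entropy}, together with \eqref{eq:count} and \eqref{eq:kl}, now gives
\[
\pm\theta\,\E_pF_s(y)\leq\E_p\big[\KL(p_s)+\ell(s)\big]\leq3\size(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:weights}]
Write $H=h_0\Id+\sum_{r=1}^kT_r(\sigma)$, where $T_r$ is the proper $r$-linear form determined by the terms of weight $r$.

\textbf{The forms are bounded.} We evaluate $H$ on product states, as in \cite{HCP,VZ}. If $|u_i|\leq1$ for all $i$ and $z\in[-1,1]$, then $\bigotimes_i\frac12(\Id+z\sum_ju_{(i,j)}\sigma_j)$ is a state. Its energy is $h_0+\sum_rz^rT_r(u,\dots,u)$. This polynomial in $z$ is bounded by $\norm{H}_\infty$ on $[-1,1]$, so its coefficients are $O_k(\norm{H}_\infty)$. By polarization, $\norm{T_r}=O_k(\norm{H}_\infty)$.

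\textbf{Symmetric weights.} Let $d^r$ be the weights that Claim~\ref{claim:probes} gives for $T_r$. A symmetry of $H$ acts on $\R^{\cI}$ by permuting the $n$ copies of $\R^3$ and applying an orthogonal map to each of them, and this action preserves $T_r$. Applying it to every index of a probe gives another probe with the same value and permuted masses. So the correspondingly permuted weights also satisfy Claim~\ref{claim:probes}. By averaging over the group of permutations induced by the symmetries, we may assume that $d^r$ is constant on its orbits.

\textbf{Restriction to $V$.} Let $T_{r,V}$ be obtained from $T_r$ by setting to zero every entry with an index outside $V\times\{1,2,3\}$, so that $H_V=h_0\Id+\sum_rT_{r,V}(\sigma)$. Given a probe $\pi$, let $\pi_V$ be obtained by doing the same to its vector and its arrays. The masses of $\pi_V$ vanish outside $V$ and are at most those of $\pi$. Hence
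\[
|T_{r,V}(\pi)|=|T_r(\pi_V)|\leq\max_{i\in V}d^r_i\cdot\sum_i\mu_i(\pi).
\]
By Claim~\ref{claim:commutator} and the subadditivity of $\kappa$, there is a constant $c_k$ such that $\kappa(H_V)\leq c_k\sum_r\max_{i\in V}d^r_i$. The weights $d_i=kc_k\sum_rd^r_i$ have all the required properties.
\end{proof}

\begin{remark}[Disordered models]
For $r\geq2$, let $\norm{T}_*$ be the maximum of $T(u^0,\dots,u^q)$ subject to $|u^0|,|u^1|\leq1$ and $|u^b_i|\leq1$ for all $i$ and all $b\geq2$. If $T$ is proper, then $\kappa(T(\sigma))=O_r(\norm{T}_*)$. To see this, use \eqref{eq:superposition} for a single probe, but at the root of $B_1$ take the polynomial whose coefficients are prescribed by \eqref{eq:correlation} in place of the bounded function. This random vector has mean squared norm $|M_1|^2$. Hence $|T(\pi)|\leq O_r(\norm{T}_*)|s||M_1|\leq O_r(\norm{T}_*)\sum_i\mu_i(\pi)$, and Claim~\ref{claim:commutator} applies.

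For example, consider the spin glass $n^{-(k-1)/2}\sum_{|x|=k}g_x\sigma_x$ with $k\geq2$ and independent standard Gaussians $g_x$. A net argument shows that, with probability $1-e^{-\Omega(n)}$, its form is $O_k(n^{1-k/2})$ on all tuples of Euclidean unit vectors. In that case $\norm{T}_*=O_k(1)$. So the conclusions of Theorem~\ref{theo:scrambling}(i) and (ii) hold for typical individual samples, with no qubits removed.
\end{remark}

\section{Spreading operators with bounded 2-norm}
In this section we prove Theorem~\ref{theo:frobenius}. We run the doubling protocol of Remark~\ref{rem:doubling} in many blocks, at speeds that are set by control qubits. The speeds have bounded 2-norm, but a few blocks are much faster than the rest.

\begin{proof}[Proof of Theorem~\ref{theo:frobenius}]
\textbf{The Hamiltonian.} Let $a_0\geq20$ be a large integer constant, $a_{j+1}=\lfloor5a_j/4\rfloor\geq6a_j/5$ and $m_j=2^{a_j}$. In stage $0$ we run the doubling protocol on one block of $m_0$ data qubits, starting from qubit $1$. In stage $j=1,\dots,J$, every data qubit used so far becomes the starting qubit of a new block. This block has $m_j-1$ fresh data qubits and $m_j$ fresh control qubits. Let $S$ be $m_j^{-1/2}$ times the sum of the $Z$ operators on its controls. Let $\gamma_j$ be the least eigenvalue of $S$ that is at least $\frac12\sqrt{\ln m_j}$. In all blocks in parallel, we evolve with $S^3\otimes K_1,\dots,S^3\otimes K_{a_j}$, for time $\pi/(4\gamma_j^3)$ each. The Hamiltonian is $5$-local, and the total time is $O(a_0+\sum_ja_j^{-1/2})=O(1)$.

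\textbf{The norms.} We have $\norm{S^3}_2^2\leq15$. So the squared coefficients at a data qubit sum to at most $15$. As $S^3$ is $3$-local and symmetric in the controls, those at a control qubit sum to at most $(m_j/2)\cdot(3\cdot15/m_j)<25$. Dividing the Hamiltonian by $5$ and multiplying the times by $5$ gives the required 2-norm bound and leaves the evolution unchanged. There are $\prod_jm_j\leq m_J^6$ data qubits and at most $2m_J^6$ controls, and the operator norm is at most $m_J^6\cdot m_J^{3/2}$. We add idle qubits so that $n=m_J^8$, and idle time so that the duration $t_0$ does not depend on $J$.

\textbf{The spreading.} The evolution is diagonal in the computational basis of the controls. Thus $X_1(t_0)=\sum_z|z\rangle\langle z|\otimes O_z$, where $O_z$ is unitary and acts on the data qubits. Let $z$ be uniformly random. The parent of a block of stage $j\geq1$ is the block of stage $j-1$ that contains its starting qubit. Call the block of stage $0$ \emph{active}. Call a block of stage $j\geq1$ active if its parent is active and its controls satisfy $S=\gamma_j$. An active block performs the doubling protocol exactly, and the blocks of one stage are disjoint. So, by induction, after the stage of an active block the operator is a tensor product of a string of letters $X$ and $Y$ on that whole block with an operator on the other data qubits.

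By Stirling's formula, $\Pr[S=\gamma_j]=\Theta(m_j^{-5/8})$, which is at least $m_j^{-3/4}$ for large $a_0$. An active block of stage $j$ has $m_j$ children, with independent controls. The probability that none of them is active is at most $\exp(-m_jm_{j+1}^{-3/4})\leq\exp(-m_j^{1/16})$. These bounds sum to less than $1/2$. Hence, for at least half of the $z$, some block of stage $J$ is active, and then $O_z$ is supported on strings of weight at least $m_J=n^{1/8}$. Parseval's identity on the controls finishes the proof.
\end{proof}

\end{document}
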